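# Multi-Mode Tensor Nuclear Norm Completion Can Polynomially Beat Every Single Mode: Sharp Best-Case Bounds for Fixed Transforms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multi-mode element-based tensor nuclear norm (METNN) averages $d$ single-mode norms of a $d$th-order tensor. Its known exact recovery guarantee asks for the average of the single-mode sample sizes, and so shows no benefit from combining the modes. We study how far this guarantee can be improved for $n\times\cdots\times n$ tensors of fixed order $d\ge3$, under fixed orthogonal transforms and noiseless Bernoulli sampling. If a constant fraction of the transformed slices in some mode are nonzero, we prove that METNN needs $\Omega(n^{\lceil d/2\rceil})$ entries. For transforms with entries $O(n^{-1/2})$, such as the cosine transform, we show that this exponent is attained in every order. We construct incoherent tensors of this kind that METNN recovers exactly from $O(n^{\lceil d/2\rceil}\log^{d+2}n)$ entries, although every single-mode norm needs $\Omega(n^{\max\{3,d-1\}})$. The gain comes from cancellation among the subgradients of different modes. The examples are ill-conditioned, as any polynomial improvement on the known bound requires.**

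***Index Terms*—High-order tensor, tensor completion, element-based tensor nuclear norm, sum of norms, sample complexity.**

## I. Introduction

Tensor completion seeks to recover a multiway array from a small part of its entries. Methods built on the tensor singular value decomposition (t-SVD) [2] transform the array and minimize the sum of the nuclear norms of its matrix slices [3], [4], [5]. Such a norm sees only one pair of indices. Several models therefore add the norms of different orientations [1], [6], [7].

Liu et al. [1] transform all $d$ indices and average the slice norms over the $d$ cyclically adjacent pairs, which gives METNN. Let $r_k$ be the sum of the ranks of the transformed mode-$k$ slices of an $n\times\cdots\times n$ tensor. For fixed $d$ and fixed orthogonal transforms, Theorem 4 of [1] states that a $\mu$-incoherent tensor is recovered from a number of entries of order

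$$\mu\, n\log n\cdot\frac1d\sum_{k=1}^d r_k. \tag{1}$$

This is the mean of the single-mode bounds. It is at least of order $n^{d-1}$ when a constant fraction of the slices are nonzero. The general lower bounds for sums of norms [8], [9] suggest that little more can be expected. However, those bounds weaken when the singular values are spread out, whereas (1) and the incoherence conditions do not depend on their sizes. They therefore leave open how few entries METNN can use on a tensor covered by (1).

We answer this question by examining the subgradients. Each mode contributes the polar factors of its slices, together with an arbitrary contraction on their orthogonal complements. For suitably graded tensors, almost all of these polar factors can be cancelled by other modes. What cannot be cancelled is governed by the independent sets of the cycle on the $d$ indices, and this produces the exponent $\lceil d/2\rceil$. For fixed $d\ge3$, fixed orthogonal transforms and Bernoulli sampling, our contributions are the following.

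1) We prove a lower bound for each individual tensor, with no assumption on its singular values. If a constant fraction of the slices in some mode are nonzero, METNN needs $\Omega(n^{\lceil d/2\rceil})$ entries.
2) For transforms with entries $O(n^{-1/2})$, we construct ill-conditioned tensors with $\mu=O(1)$ that attain this bound up to logarithms. On these tensors every single mode needs $\Omega(n^{\max\{3,d-1\}})$ entries.
3) We show that no tensor improves on (1) by more than a factor $O(n^{\lfloor d/2\rfloor})$, apart from the factor $\mu\log n$. In order three, our examples attain this limit up to logarithms.

Section II reviews earlier work, and Section III fixes the notation. Section IV describes the cancellation. Section V gives the sample size bounds, and Section VI concludes. All proofs are in the supplementary material that follows.

## II. Related Work

The closest results fall into two groups.

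- *Recovery guarantees.* Zhang and Aeron [3] proved exact completion in terms of the tubal rank, and Qin et al. [5] treated higher orders. Song et al. [4] replaced the largest slice rank by the sum of the slice ranks, which is the form taken by (1). These results concern a single orientation. The multi-orientation bound (1) has the same order as its largest single-mode term.
- *Limits of combined norms.* Oymak et al. [8] and Mu et al. [9] bounded the sample size of a combination of norms by testing the subgradients against the signal. For well-conditioned signals, they found no order-wise gain over the best single norm. Kliesch et al. [10] extended the argument to optimally weighted maxima. In the positive direction, Oymak and Hassibi [11] obtained a logarithmic gain for certain signals that are sparse in both time and frequency.

Our lower bound follows the approach of [8], [9], with a different test direction that removes the dependence on conditioning. Our recovery proof uses the golfing scheme of Gross [12], in the form given by Recht [13]. The new ingredients are the test direction and the cancelling constructions.

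## III. Notations and Preliminaries

The order $d\ge3$ is fixed, mode numbers are read modulo $d$, and $n$ is large. Constants may depend on $d$ and on the flatness parameter $\kappa$ defined below. Table I collects the notation.

TABLE I. NOTATION

| Symbol | Meaning |
|---|---|
| $[d]$, $h$ | $\{1,\dots,d\}$ and $\lceil d/2\rceil$ |
| $x=(x_1,\dots,x_d)$ | A point of $\{0,\dots,n-1\}^d$ |
| $\mathcal P_F$ | Restriction of a tensor to a set $F$ of points |
| $\mathrm{pol}(M)$ | $UV^\top$, where $M=U\Lambda V^\top$ is a compact SVD; $\mathrm{pol}(0)=0$ |
| $r_k$ | Sum of the ranks of the mode-$k$ slices of the core |
| $z_k$ | Number of nonzero mode-$k$ slices of the core |

Let $T_1,\dots,T_d$ be real orthogonal matrices. The *core* of $\mathcal X$ is $\mathcal C=\mathcal X\times_1T_1^\top\cdots\times_dT_d^\top$. The entries of $\mathcal X$ are $\mathcal X_\xi=\langle\mathcal C,\Psi_\xi\rangle$, where the tensors $\Psi_\xi(x)=\prod_kT_k(\xi_k,x_k)$ form an orthonormal basis. Each entry belongs to the observed set $\Omega$ independently with probability $\rho$, and $m=\rho n^d$. We write $\Pi_\Omega$ for the orthogonal projection onto the span of $\{\Psi_\xi:\xi\in\Omega\}$.

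*Definition 1 (Completion models [1]):* A mode-$k$ slice is a matrix obtained by fixing all indices except $x_k$ and $x_{k+1}$. Let $\|\mathcal C\|_{(k)}$ be the sum of the nuclear norms of these slices, and let $\|\mathcal C\|^*_{(k)}$ be their largest spectral norm. The METNN model is

$$\min_{\mathcal C'}\ \sum_{k=1}^d\|\mathcal C'\|_{(k)}\quad\text{s.t.}\quad\Pi_\Omega\mathcal C'=\Pi_\Omega\mathcal C. \tag{2}$$

This is model (26) of [1], with the objective multiplied by $d$. The *mode-$k$ model* keeps only the $k$th term.

*Definition 2 (Flatness and incoherence):* The transforms are *$\kappa$-flat* if their entries are at most $\kappa/\sqrt n$ in absolute value. The cosine transform has $\kappa=\sqrt2$. A tensor is *$\mu$-incoherent* if, for all $k$ and $\xi$,

$$\max\Big\{\sum\|U^\top\Psi\|_F^2,\ \sum\|\Psi V\|_F^2\Big\}\le\frac{\mu r_k}{n^{d-1}}.$$

The sums run over the mode-$k$ slices $U\Lambda V^\top$ of $\mathcal C$, and $\Psi$ is the corresponding slice of $\Psi_\xi$. This is the coordinate form of conditions (28) and (29) of [1].

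We use three standard facts.

- *Subgradients [14].* Put $E=\mathrm{pol}(M)$. The subgradients of the nuclear norm at $M$ are the matrices $E+W$ with $E^\top W=0$, $WE^\top=0$ and $\|W\|\le1$. The derivative in direction $D$ is $\langle E,D\rangle+\|(I-EE^\top)D(I-E^\top E)\|_*$.
- *Bernstein's inequality [15].* Let $A_i$ be independent centered matrices with dimensions at most $n^d$. Suppose that $\|A_i\|\le R$ and that $\sum\mathbb EA_iA_i^\top$ and $\sum\mathbb EA_i^\top A_i$ have norms at most $\sigma^2$. Then $\|\sum A_i\|=O(\sigma\sqrt{\log n}+R\log n)$ with probability at least $1-n^{-3d}$.
- *Bonami's inequality [16].* A polynomial of degree $d$ in independent uniform signs has $L^p$ norm at most $p^{d/2}$ times its $L^2$ norm, for $p\ge2$.

## IV. Cancellation Among the Modes

Our examples belong to families $\mathcal C_\epsilon$ whose entries have very different sizes as $\epsilon\to0$. The polar factors of their slices have simple limits, which we compute with the next lemma. It is a qualitative version of Li's multiplicative perturbation bound [17], allowing deficient rank.

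*Lemma 1:* If $M_\epsilon=A_\epsilon\Sigma_\epsilon A'_\epsilon$ with $A_\epsilon\to I$ and $A'_\epsilon\to I$, then $\mathrm{pol}(M_\epsilon)-\mathrm{pol}(\Sigma_\epsilon)\to0$.

The proof is in Part A of the supplementary material.

*Definition 3 (Balanced family):* Suppose that, for each $k$, the tensor formed by the polar factors of the mode-$k$ slices of $\mathcal C_\epsilon$ tends to $\mathcal E_k$. A point is *free for mode $k$* if its row and its column both vanish in the mode-$k$ slice of $\mathcal E_k$ through it. Let $F_k$ be the set of these points. The family is *balanced* if the following conditions hold.

- (B1) A mode-$k$ slice of $\mathcal E_k$ of rank $r$ has $O(r)$ nonzero rows and columns.
- (B2) Only $O(n^h)$ points are free for no mode.
- (B3) We have $\sum_k\mathcal E_k=\mathcal S+\sum_k\mathcal V_k$, where $\mathcal S$ has $O(n^{h-1})$ nonzero entries, each of size $O(1)$, and $\mathcal V_k$ is supported on $F_k$ with $\|\mathcal V_k\|_{(k)}^*\le0.96$.

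Condition (B3) says that the limiting objective has a subgradient of squared norm $O(n^{h-1})$, with some slack. For comparison, every subgradient of the $k$th norm has squared norm at least $r_k$.

*Theorem 1:* For every $d\ge3$ there is $c>0$ such that, for all large $n$, some balanced family satisfies

$$z_1\ge cn^{d-2},\qquad r_k\ge cn^{\max\{2,d-2\}}\quad\text{for all }k. \tag{3}$$

For $d\ge4$, its mode-1 slices have rank at most four.

The proof is in Parts B, C and D of the supplementary material.

*Remark 1:* There are two mechanisms. For $d=3$ and $d=4$, the polar factors of two modes have nearly the same support and opposite signs. For $d\ge5$, the core is supported on a lattice band, and the polar factor of one mode lies at points that are free for other modes. This second cancellation fails only on faces of the band of dimension at most $h-1$.

## V. Sample Size of Exact Recovery

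### A. Lower Bounds

*Theorem 2:* Take any orthogonal transforms, any $\mathcal X\ne0$ and any $k$.

1) The core $\mathcal C$ solves the mode-$k$ model with probability at most $m/(nr_k)$.
2) It solves the METNN model with probability at most $d^2n^{\lfloor d/2\rfloor-2}m/z_k$.
3) If the nonzero singular values of all mode-$k$ slices lie within a factor $\chi$ of each other, it solves the METNN model with probability at most $d^2\chi^2m/(nr_k)$.

The proof is in Part E. The main assertion is the second one. The first and third are the argument of [8], [9] in the present notation.

### B. Exact Recovery Guarantee

*Theorem 3:* For every $d\ge3$ and $\kappa\ge1$ there are $c,C>0$ with the following property. For all large $n$ and all $\kappa$-flat transforms, there is a $C$-incoherent tensor satisfying (3) whose core is the unique solution of (2) with probability at least $1-1/n$, whenever

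$$m\ge Cn^{\lceil d/2\rceil}\log^{d+2}n.$$

For $d\ge4$, its mode-1 slices have rank at most four.

The proof is in Part F.

### C. Discussion

Let $m^*(\mathcal X)$ be the least $m$ at which (2) recovers $\mathcal X$ with probability at least $1/2$. Theorem 2 gives

$$\frac{nr_k}{m^*(\mathcal X)}\le2d^2\,n^{\lfloor d/2\rfloor-1}\,\frac{r_k}{z_k}\le2d^2\,n^{\lfloor d/2\rfloor}. \tag{4}$$

*1) Sharpness:* For flat transforms and a small fixed $c$, Theorems 2 and 3 show that the minimum of $m^*$ over tensors with $z_1\ge cn^{d-2}$ is $n^{\lceil d/2\rceil}$, up to logarithms. The examples attain the first inequality of (4) for $k=1$, up to logarithms, in every order. For $d=3$ they also attain the second. Table II lists the resulting separations.

TABLE II. SAMPLE SIZES FOR THE TENSORS OF THEOREM 3

| Order | 3 | 4 | 5 | 6 | $d\ge4$ |
|---|---|---|---|---|---|
| Needed by every single mode, up to constants | $n^3$ | $n^3$ | $n^4$ | $n^5$ | $n^{d-1}$ |
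| Needed by and sufficient for METNN, up to logarithms | $n^2$ | $n^2$ | $n^3$ | $n^3$ | $n^{\lceil d/2\rceil}$ |

*2) Scope:* These are best-case results. The examples use a very small $\epsilon$, which we do not quantify. Ill-conditioning is unavoidable, since the third assertion of Theorem 2 bounds the ratio in (4) by $2d^2\chi^2$. We do not treat noise, learned transforms or the semi-orthogonal model of [1].

## VI. Conclusion

Combining the modes can lower the sample size of exact completion by a power of $n$ that grows with the order. For fixed flat transforms and tensors with a constant fraction of nonzero slices, the best possible exponent of METNN is $\lceil d/2\rceil$. One question remains for $d\ge4$. Over all tensors, the largest value of $nr_k/m^*$ lies between $n^{\lfloor d/2\rfloor-1}$ and $n^{\lfloor d/2\rfloor}$, up to logarithms, and we have not determined whether slices of high rank can supply the last factor of $n$.

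## Supplementary Material

### A. Proof of Lemma 1

Take compact SVDs $M=U\Lambda V^\top$ and $\Sigma=U_0\Lambda_0V_0^\top$, suppressing $\epsilon$. Let $\lambda_a$ and $\lambda_b^0$ be their singular values, and put $P=U^\top U_0$ and $Q=V^\top V_0$. The identities $MA'^{-1}=A\Sigma$ and $A^{-1}M=\Sigma A'$ give

$$\lambda_a(Q_{ab}+o(1))=\lambda^0_b(P_{ab}+o(1)),\qquad\lambda_a(P_{ab}+o(1))=\lambda_b^0(Q_{ab}+o(1)).$$

Subtracting and dividing by $\lambda_a+\lambda_b^0$ shows that $P-Q\to0$. The column space of $M$ is the image under $A$ of that of $\Sigma$, so $UU^\top-U_0U_0^\top\to0$. Likewise $VV^\top-V_0V_0^\top\to0$. Hence $PP^\top\to I$, and

$$U_0V_0^\top=UPQ^\top V^\top+o(1)=UV^\top+o(1).\qquad\blacksquare$$

### B. Proof of Theorem 1 for Order Three

*Pivots.* Gaussian elimination writes any matrix as $A\Sigma A'$, where $A$ is unit lower triangular, $A'$ is unit upper triangular, and $\Sigma$ has at most one nonzero entry in each row and column. This is the rank profile form of the Bruhat decomposition [18]. We call the nonzero entries of $\Sigma$ the *pivots*.

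With $\Delta=\mathrm{diag}(1,\epsilon,\epsilon^2,\dots)$, both $\Delta A\Delta^{-1}$ and $\Delta^{-1}A'\Delta$ tend to $I$. Consider a family of the form

$$\mathcal C_\epsilon(x)=\epsilon^{x_1+\cdots+x_d}\,\mathcal G(x). \tag{5}$$

By Lemma 1, each slice of $\mathcal E_k$ is the sign pattern of the pivots of the corresponding slice of $\mathcal G$. In particular, (B1) holds.

Suppose that all leading principal minors of a matrix are nonzero after its zero rows and columns are deleted. Then the pivots fill the main diagonal, and each is a ratio of consecutive minors. Each pivot equals the entry at its position minus a *correction*, which is a rational function of the other entries of its leading block.

*One block.* Let $L=\lfloor n/3\rfloor$ and $0\le i,j,l<L$. Put $P_{il}=\binom li$. Every minor of $P$ on rows $0,\dots,t$ and $t+1$ consecutive columns equals $1$. Indeed, the identity $\binom{j+b}a=\sum_u\binom j{a-u}\binom bu$ factors the submatrix into two unit triangular matrices.

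Let $Q$ be upper triangular, with algebraically independent entries on and above the diagonal. The same minors of $Q$ are nonzero, because these polynomials equal $1$ at $P$. For $l=i+j$, divide the minor of $Q$ on rows $0,\dots,j$ and columns $i,\dots,l$ by the minor with the last row and column removed. Write the ratio as $Q_{jl}-\gamma_{jl}$.

If $i,j\ge1$, the rational function $\gamma_{jl}$ is nonzero, since its value at $P$ is $\binom lj-1$. It involves only entries with a smaller index sum. We can therefore choose the entries of $Q$ in order of $j+l$, each transcendental over the earlier ones, so that $Q_{jl}$ lies strictly between $0$ and $\gamma_{jl}$ whenever $i,j\ge1$.

Set $\mathcal G_0(i,j,l)=P_{il}Q_{jl}$. Its slices are as follows.

- With $j$ fixed, the pivots lie at $l=i+j$ and equal $Q_{jl}$.
- With $i$ fixed, the pivots lie at the same points and equal $P_{il}(Q_{jl}-\gamma_{jl})$.
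- With $l$ fixed, the slice has rank one, and its pivot lies at $i=j=0$.

The first two kinds of pivots have opposite signs when $i,j\ge1$. Hence the sum of the three sign patterns has $O(n)$ nonzero entries. Every point with $i,j\ge1$ is free for the third kind of slice.

*The tensor.* Place the three cyclic rotations of $\mathcal G_0$ as diagonal blocks of $\mathcal G$, on three disjoint index intervals, with zeros elsewhere. Use (5). Each slice meets at most one block, so (B3) holds with $\mathcal V_k=0$.

Consider a point outside the blocks. Either all its indices are unused, or one of them lies in an interval containing neither of the others. In the first case the point is free for every mode. In the second case it is free for the slice that fixes this index. This proves (B2). Finally, every mode has $r_k\ge L(L+1)/2$ and $z_k=3L$. $\blacksquare$

### C. Proof of Theorem 1 for Order Four

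Let $L=n-3$, $s=x_1-x_4$ and $t=x_2-x_3$. Let $\pi$ be the permutation of $\{0,1,2,3\}$ that exchanges $0$ with $1$ and $2$ with $3$. We use (5), where $\mathcal G$ has algebraically independent entries on the support

$$0\le x_3,x_4<L,\qquad s,t\in\{0,1,2,3\},\qquad x_1\ge\pi(t),\qquad x_2\ge\pi(s).$$

We call the following slices *standard*. After zero rows and columns are deleted, each has its whole main diagonal in the support, so its leading minors are nonzero.

- *Mode 1, with $x_3,x_4\ge3$ and $x_3,x_4<L$.* This is a full $4\times4$ block. Its pivots lie at $s=t$, and the correction is nonzero exactly when $s\ge1$.
- *Mode 3, with $3\le x_1,x_2<L$.* This is a full block read in decreasing order of $s$ and $t$. Its pivots lie at $s=t$, and the correction is nonzero exactly when $s\le2$.
- *Mode 4, nonzero with $x_2\ge3$.* This is a band matrix whose first nonzero row is $x_1=\pi(t)$. Its $L$ pivots lie at $s=\pi(t)$. For $x_4\ge1$, the correction is nonzero exactly when the band extends to both sides of the pivot diagonal, that is, when $s\in\{1,2\}$.
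- *Mode 2, nonzero with $x_1\ge3$.* Symmetrically, the pivots lie at $t=\pi(s)$. For $x_3\ge1$, the correction is nonzero exactly when $t\in\{1,2\}$.

Call a support point *interior* if $3\le x_3,x_4\le L-4$. All four slices through such a point are standard. Since $\pi$ is an involution without fixed points, an interior point is a pivot for modes 1 and 3, for modes 2 and 4, or for no mode.

In the first case, the two corrections involve disjoint sets of entries, and at least one is nonconstant. In the second case, exactly one correction is nonzero, because $\pi$ maps $\{1,2\}$ onto $\{0,3\}$. In both cases the corrections are distinct rational functions of entries with a smaller index sum.

Choose the entries in order of their index sum, each transcendental over the earlier ones. At an interior pivot, choose the entry strictly between its two corrections. The two pivots then have opposite signs, so $\sum_k\mathcal E_k$ vanishes at all interior points.

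Only $O(n)$ support points are not interior. The nonstandard slices have $O(n)$ pivots in total: modes 1 and 3 have $O(n)$ such nonzero slices of rank at most four, and modes 2 and 4 have $O(1)$. Thus (B3) holds with $\mathcal V_k=0$.

A mode-4 slice vanishes unless $0\le t\le3$, and a mode-2 slice vanishes unless $0\le s\le3$. So at most $16n^2$ points are free for no mode, which proves (B2). Counting the standard slices gives (3). $\blacksquare$

### D. Proof of Theorem 1 for Orders $d\ge5$

We first record how the cancellation will be shared among the modes.

*Lemma 2:* Let a graph be a disjoint union of paths with $p\ge4$ edges in total, or a cycle of length $p\ge6$. For an edge $e$, let $g_e$ be the number of other edges meeting it, and put

$$w_e=2^{-g_e/2},\qquad\lambda_e=w_e\Big/\sum_{e'\cap e=\emptyset}w_{e'}.$$

Then $\sum_{e\cap e'=\emptyset}\lambda_e^2\le0.9$ for every fixed edge $e'$.

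*Proof:* Every weight is at least $1/2$. For $p\ge5$, checking $g_e=0,1,2$ gives

$$\lambda_e\le\frac{2w_e}{p-1-g_e}\le\frac2{p-1}.$$

The sum is therefore at most $4/(p-1)$, which settles $p\ge6$.

Let $p=5$. If $e'$ meets another edge, there are at most three terms, each at most $1/4$. Otherwise $w_{e'}=1$, so each of the four terms has $\lambda_e\le2w_e/(5-g_e)\le2/5$.

For $p=4$ there are five cases, with edges listed along the paths.

| Path lengths | Upper bounds on $\lambda_e$ | Bound on the sum |
|---|---|---|
| 4 | .59, .71, .71, .59 | .86 |
| 3, 1 | .42, .50, .42, .53 | .89 |
| 2, 2 | .50, .50, .50, .50 | .50 |
| 2, 1, 1 | .36, .36, .42, .42 | .62 |
| 1, 1, 1, 1 | .34, .34, .34, .34 | .35 |

This proves the lemma. $\blacksquare$

*1) Construction.* Let $H$ be the graph on $[d]$ with edges $\{k,k+1\}$ for $k<d$, together with $\{d,1\}$ if $d$ is even. We identify each edge with its mode. Every edge joins the odd class of vertices to the even class. For odd $d$, mode $d$ is not an edge and is called the *closing mode*.

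Let $K$ be a large integer depending only on $d$, and put $L=\lfloor n/(2^dK^2)\rfloor-d-1$. Label the indices as $x_k=(a_k,y_k)$, with $0\le a_k\le L+d$ and $1\le y_k\le2^dK^2$. Leftover indices carry zero entries. At a point $x$ we make the following definitions.

- The *level* $\ell_k$ is the sum of $a_j$ over the class of $k$, minus $L$.
- The vertex $k$ is a *wall* if $k<d$ and $a_k=0$. The set of other vertices is $N$.
- $\nu_k$ is the number of vertices of the opposite class that are walls or neighbors of $k$ in $H$.
- $\omega_k$ equals $2^{\nu_k}$, multiplied by $K$ if $k$ is odd, and by a further $K$ if $k$ is a wall.

The support consists of the points with $\ell_1,\ell_2\in[d]$ and $y_k\le\omega_k$ for all $k$. On it we set

$$\mathcal C_\epsilon(x)=\epsilon^{v(x)},\qquad v=\ell_1^2+\ell_2^2-2\sum_kk\,a_k.$$

*2) Polar factors of the edges.* The number $\omega_k$ depends only on $a_k$ and on vertices of the opposite class not adjacent to $k$. Thus $\mathcal C_\epsilon$ is a product of factors, each involving at most one endpoint of any edge. The slices of an edge therefore have rank at most one. Their polar factors tend to the normalized indicator of the support points that minimize $v$ in the slice. This set is the product of the minimizing rows and the minimizing columns.

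Vary only $x_k$, starting from a support point. Then $v=(\ell_k-k)^2+\text{const}$. The constraints $y_j\le\omega_j$ for $j\ne k$ depend on $a_k$ only through whether $k$ is a wall, and they are weaker when it is. So the support on this line contains either only a wall value of $a_k$, or all $a_k\ge0$ with $\ell_k\in[d]$.

It follows that the minimizing value of $a_k$ is unique and is shared by $\omega_k$ indices. At this value, either $k$ is a wall or $\ell_k=k$. A support point with $k\in N$ is minimizing exactly when $\ell_k=k$.

Consequently, for an edge $e=\{i,j\}$, the tensor $\mathcal E_e$ vanishes off the support and takes the values $0$ and $(\omega_i\omega_j)^{-1/2}$. If an endpoint is a wall, these values are at most $1/K$. If $e\subset N$, then $\nu_i+\nu_j=d-|N|+2+g_e$, where $g_e$ is computed in the induced graph $H[N]$. In this case, at a support point,

$$(\omega_i\omega_j)^{-1/2}=\alpha_Nw_e,\qquad\mathcal E_e(x)=\alpha_Nw_e\,\mathbf 1\{\ell_i=i,\ \ell_j=j\}, \tag{6}$$

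with $\alpha_N=(2^{d-|N|+2}K)^{-1/2}$.

*3) The closing mode.* Let $d$ be odd, and view a closing slice with rows $x_1$ and columns $x_d$. It comes from a matrix indexed by $(a_1,a_d)$ by repeating rows $\omega_1$ times and columns $\omega_d$ times, and padding with zeros. Hence it is an isometric copy of that matrix with its rows multiplied by $\sqrt{\omega_1\omega_d}$.

No $\omega_k$ depends on $a_d$. In each nonzero row of the reduced matrix, the entry with $\ell_d=d$ is therefore present, and it dominates the row as $\epsilon\to0$. These entries lie in distinct columns. The reduced matrix thus equals $\Sigma_\epsilon A'_\epsilon$, where $\Sigma_\epsilon$ keeps only the dominant entries and $A'_\epsilon\to I$.

By Lemma 1, $\mathcal E_d$ vanishes off the support, and its nonzero entries equal $(\omega_1\omega_d)^{-1/2}\le1/K$. Each of its slices consists of rank-one blocks of bounded size, in disjoint rows and columns. Together with step 2, this proves (B1).

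*4) Free points.* At any point, call $k$ *marked* if its class has no leftover index, $\ell_k\in[d]$, and either $k$ is a wall or $\ell_k=k$. This depends only on the indices in the class of $k$. By step 2, a point is free for every edge whose endpoints are both unmarked.

At a point that is free for no mode, the marked vertices therefore cover all edges of $H$. There are then at least $\lfloor d/2\rfloor$ of them. If a class of size $b$ has $u\ge1$ marked vertices, then at least $u-1$ are walls and its level lies in $[d]$. This leaves $O(n^{b-u})$ choices for its indices. Multiplying over the two classes gives $O(n^{d-\lfloor d/2\rfloor})$ points, which proves (B2).

*5) Cancellation.* Call a support point *good* if $|N|\ge h+2$. At every support point, both classes meet $N$. So the two level constraints leave $O(n^{|N|-2})$ support points for each $N$, and only $O(n^{h-1})$ support points are not good. Let $\mathcal S$ be the restriction of $\sum_k\mathcal E_k$ to these points.

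At a good point, $H[N]$ has at least $|E(H)|-2(d-|N|)\ge4$ edges. If it is a cycle, its length is $d\ge6$. Lemma 2 thus applies. We distribute $\sum_k\mathcal E_k(x)$ among the $\mathcal V_k(x)$ in two parts.

*First part.* By (6), at most one edge $e\subset N$ has $\mathcal E_e(x)\ne0$. For each edge $e'\subset N$ disjoint from $e$, assign $\alpha_Nw_{e'}\lambda_e$ to $\mathcal V_{e'}(x)$. These amounts sum to $\alpha_Nw_e$. Both endpoints of $e'$ are unmarked, so $x$ is free for $e'$.

In a fixed slice of $e'$, all points with $e'\subset N$ have the same $N$. Each pair of levels accounts for at most $(\alpha_Nw_{e'})^{-2}$ of these support points. The first part therefore has squared Frobenius norm at most $\sum_{e\cap e'=\emptyset}\lambda_e^2\le0.9$ in the slice.

*Second part.* The remaining modes contribute at most $d/K$ at $x$. Assign this amount to one edge whose endpoints are both unmarked.

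Such an edge exists. The unmarked vertices are obtained from $N$ by removing at most one vertex from each class, so there are at least $h$ of them. An independent set of $H$ with at least $h$ vertices is a whole class and has exactly $h$ vertices. But exactly $h$ vertices can remain only if one was removed from each class. Hence the unmarked vertices are not independent.

A slice of $e'$ has at most $d^22^{d+4}K$ support points with $e'\subset N$. The second part thus has Frobenius norm $O_d(K^{-1/2})$ in each slice, and we choose $K$ to make this at most $0.01$. Since $\sqrt{0.9}+0.01<0.96$, condition (B3) follows.

*6) Ranks.* For an edge, choose the other $d-2$ indices with $1\le a_k\le L/d$ and $y_k=1$. The two remaining indices can make both levels equal to $1$, so the slice is nonzero. This gives $\Omega(n^{d-2})$ nonzero slices.

For the closing mode, choose the indices other than $x_1,x_2,x_d$ in the same way, and choose $x_2$ so that $\ell_2=1$ and $y_2=1$. Every row with $a_1\le L/2$ of the reduced matrix is then nonzero. By step 3, we obtain $\Omega(n^{d-3})$ slices of rank at least $L/2$. This proves (3). $\blacksquare$

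### E. Proof of Theorem 2

Let $f$ be the sum of $p$ of the $d$ norms. Every subgradient $\mathcal Y$ of $f$ has $\|\mathcal Y\|_F\le p\,n^{(d-1)/2}$. Suppose that a fixed $\mathcal D\ne0$ satisfies $\langle\mathcal Y,\mathcal D\rangle\ge\tau\|\mathcal D\|_F$, with $\tau>0$, for all subgradients at $\mathcal C$.

If $\mathcal C$ is a minimizer, some subgradient satisfies $\mathcal Y=\Pi_\Omega\mathcal Y$. It follows that

$$\tau\|\mathcal D\|_F\le p\,n^{(d-1)/2}\|\Pi_\Omega\mathcal D\|_F.$$

Since $\mathbb E\|\Pi_\Omega\mathcal D\|_F^2=\rho\|\mathcal D\|_F^2$, Markov's inequality gives

$$\Pr(\mathcal C\text{ is a minimizer})\le\frac{p^2m}{n\tau^2}. \tag{7}$$

For the first assertion, let $\mathcal D$ consist of the polar factors of the mode-$k$ slices. Then $p=1$ and $\tau^2=r_k$. For the third, take $\mathcal D=\mathcal C$ and $\tau=\|\mathcal C\|_{(k)}/\|\mathcal C\|_F\ge\sqrt{r_k}/\chi$.

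For the second assertion, assume $k=1$ by cyclic symmetry. Let $I$ be the set of odd numbers in $\{3,\dots,d\}$. It has $h-1$ elements, no two of which are cyclically adjacent. Let $\mathcal C_a$ be the restriction of $\mathcal C$ to the points with $x_I=a$, and suppose that $A$ of these restrictions are nonzero. Put

$$\mathcal D=\sum_{\mathcal C_a\ne0}\frac{\mathcal C_a}{\|\mathcal C_a\|_F},\qquad\text{so that}\qquad\|\mathcal D\|_F=\sqrt A.$$

Each mode varies at most one index in $I$. Hence each slice of $\mathcal D$ is $\Delta M$ or $M\Delta$, where $M=U\Lambda V^\top$ is the slice of $\mathcal C$ and $\Delta$ is a nonnegative diagonal matrix. For any subgradient $UV^\top+W$ at $M$,

$$\langle UV^\top+W,\Delta M\rangle=\mathrm{Tr}(\Delta U\Lambda U^\top)\ge0,$$

and the case $M\Delta$ is symmetric. So every mode contributes a nonnegative amount to $\langle\mathcal Y,\mathcal D\rangle$.

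Mode 1 varies no index in $I$, and it contributes $\sum_a\|\mathcal C_a\|_{(1)}/\|\mathcal C_a\|_F\ge A$. We may thus take $\tau^2=A$. Each $\mathcal C_a$ contains $n^{\lfloor d/2\rfloor-1}$ mode-1 slices, so $A\ge z_1/n^{\lfloor d/2\rfloor-1}$. Now apply (7) with $p=d$. $\blacksquare$

### F. Proof of Theorem 3

Take the family of Theorem 1. For a tensor $\mathcal Z$, write $|\mathcal Z|=\max_\xi|\langle\mathcal Z,\Psi_\xi\rangle|$. Flatness gives $|\Psi_\xi(x)|\le\kappa^dn^{-d/2}$.

*1) Choice of signs.* Multiply the family entrywise by $\prod_k\sigma_k(x_k)$, where the $\sigma_k(i)$ are independent uniform signs. This multiplies every slice by diagonal sign matrices, so it preserves the ranks and (B1)–(B3).

After this change, $\langle\mathcal S,\Psi_\xi\rangle$ is a polynomial of degree $d$ in the signs, with $L^2$ norm at most $\kappa^dn^{-d/2}\|\mathcal S\|_F$. Apply Bonami's inequality with $p=d\log n$, and sum the $p$th moments over $\xi$. This shows that we can fix the signs so that

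$$|\mathcal S|=O\big(n^{(h-1-d)/2}\log^{d/2}n\big). \tag{8}$$

*2) Concentration.* Let $B$ consist of the support of $\mathcal S$ and the points free for no mode. Then $|B|=O(n^h)$, and

$$\beta:=\max_\xi\|\mathcal P_B\Psi_\xi\|_F^2=O(n^{h-d}).$$

Partition the complement of $B$ into sets $F_k'\subset F_k$.

Represent $\Omega$ as the union of $J=\lceil4d\log_2n\rceil$ independent Bernoulli sets $\Omega_t$ of rate $q\ge\rho/J$. Then $m':=qn^d\ge C'n^h\log^{d+1}n$, where $C'$ can be made large by increasing $C$. Put $\mathcal R_t=q^{-1}\Pi_{\Omega_t}-I$. For a fixed $\mathcal Z$ supported on $B$, we claim that

$$\|\mathcal P_B\mathcal R_t\mathcal P_B\|\le\tfrac12,\qquad|\mathcal P_B\mathcal R_t\mathcal Z|\le\tfrac12|\mathcal Z|, \tag{9}$$

$$\|\mathcal P_{F'_k}\mathcal R_t\mathcal Z\|^*_{(k)}=O\Big(|\mathcal Z|\Big(\sqrt{\frac{n\log n}q}+\frac{n^{1-d/2}\log n}q\Big)\Big)\quad\text{for all }k, \tag{10}$$

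except with probability $O(n^{-2d})$. Each bound follows from Bernstein's inequality and a union bound over entries or slices.

- For the first bound in (9), take $R=\sigma^2=\beta/q$.
- For the second, apply the inequality to each coefficient, with $R=\beta|\mathcal Z|/q$ and $\sigma^2=\beta|\mathcal Z|^2/q$.
- For (10), fix a slice, and let $A_\xi$ be that slice of $\mathcal P_{F_k'}\Psi_\xi$. Then $\|A_\xi\|\le\|A_\xi\|_F\le\kappa^dn^{1-d/2}$. Since the $\Psi_\xi$ form an orthonormal basis, $\sum_\xi A_\xi A_\xi^\top$ and $\sum_\xi A_\xi^\top A_\xi$ are diagonal with entries at most $n$. Take $R=\kappa^dn^{1-d/2}|\mathcal Z|/q$ and $\sigma^2=n|\mathcal Z|^2/q$.

*3) The certificate.* Define

$$\mathcal Z_0=\mathcal S,\qquad\mathcal Z_t=-\mathcal P_B\mathcal R_t\mathcal Z_{t-1},\qquad\mathcal Y=\sum_{t=1}^Jq^{-1}\Pi_{\Omega_t}\mathcal Z_{t-1}.$$

The tensor $\mathcal Z_{t-1}$ is independent of $\Omega_t$. Hence (9) and (10) hold in all rounds with probability at least $1-1/n$. On this event,

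$$\|\mathcal S-\mathcal P_B\mathcal Y\|_F=\|\mathcal Z_J\|_F\le n^{-4d}\|\mathcal S\|_F\le n^{-3d}.$$

Also $\mathcal P_{F'_k}\mathcal Y=\sum_t\mathcal P_{F_k'}\mathcal R_t\mathcal Z_{t-1}$ and $|\mathcal Z_t|\le2^{-t}|\mathcal S|$. By (8) and (10), for large $C'$,

$$\|\mathcal P_{F_k'}\mathcal Y\|_{(k)}^*=O\Big(\sqrt{\frac{n^h\log^{d+1}n}{m'}}+\frac{n^{(h+1)/2}\log^{d/2+1}n}{m'}\Big)\le0.02.$$

*4) Uniqueness.* The derivative of the objective of (2) at $\mathcal C_\epsilon$ is a continuous function of the polar factors and the direction. As $\epsilon\to0$, it converges uniformly on the unit sphere to a function $\phi$. By the subgradient formula,

$$\phi(\mathcal D)\ge\sum_k\langle\mathcal E_k+\mathcal W_k,\mathcal D\rangle$$

whenever $\mathcal W_k$ is supported on $F_k$ and $\|\mathcal W_k\|_{(k)}^*\le1$.

Let $\mathcal D\ne0$ satisfy $\Pi_\Omega\mathcal D=0$, and put $\mathcal D'=\mathcal D-\mathcal P_B\mathcal D$. By (9),

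$$\sqrt{q/2}\,\|\mathcal P_B\mathcal D\|_F\le\|\Pi_{\Omega_1}\mathcal P_B\mathcal D\|_F=\|\Pi_{\Omega_1}\mathcal D'\|_F\le\|\mathcal D'\|_F.$$

In particular, $\mathcal D'\ne0$. Choose

$$\mathcal W_k=-\mathcal V_k+\mathcal P_{F_k'}\Big(\mathcal Y+0.02\,\frac{\mathcal D'}{\|\mathcal D'\|_F}\Big),$$

whose norm is at most $0.96+0.02+0.02=1$. Using (B3), $\langle\mathcal Y,\mathcal D\rangle=0$ and $q\ge n^{-d}$, we obtain

$$\phi(\mathcal D)\ge\langle\mathcal S-\mathcal P_B\mathcal Y,\mathcal D\rangle+0.02\|\mathcal D'\|_F\ge\big(0.02-n^{-3d}\sqrt{2/q}\big)\|\mathcal D'\|_F>0.$$

There are finitely many sets $\Omega$, and the unit sphere of each kernel is compact. So all sufficiently small $\epsilon$ work simultaneously for every $\Omega$ on whose kernel $\phi$ is positive away from zero. For these $\epsilon$ and $\Omega$, the derivative at $\mathcal C_\epsilon$ is positive in every nonzero feasible direction. By convexity, $\mathcal C_\epsilon$ is the unique minimizer.

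*5) Incoherence.* Let $E$ be a slice of $\mathcal E_k$ of rank $r$, and let $\Psi$ be the corresponding slice of $\Psi_\xi$. By (B1) and flatness, $\|E^\top\Psi\|_F^2$ and $\|\Psi E^\top\|_F^2$ are $O(rn^{1-d})$. Summing over the slices gives $O(r_kn^{1-d})$. These sums are the limits of those in Definition 2, so $\mathcal C_\epsilon$ is $O(1)$-incoherent for small $\epsilon$. The required tensor is $\mathcal X=\mathcal C_\epsilon\times_1T_1\cdots\times_dT_d$. $\blacksquare$
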